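\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\renewcommand{\Pr}{\operatorname{Pr}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Entropy Proof for Multi-Sample\\ Discrete-to-Continuous Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The permuted scheme of Rowan, Phan and Khisti simulates a channel with $N$ inputs by selecting from a shuffled pool that holds $m$ samples of each output distribution.
For $N=2$, they proved that its expected message length is at most $I(X;Y)+\log(I(X;Y)+2)+3$ in the limit of large $m$, using a local limit theorem and the law of the iterated logarithm.
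We give a proof based on the subadditivity of entropy.
The hidden labels of the pool have nearly maximal entropy, and the samples are memoryless observations of these labels, so the whole pool says little more about one label than the corresponding sample does.
The argument applies to every finite input alphabet, input distribution and channel, which settles the case $N>2$ left open in the original work.
It also bounds the rate penalty at every finite $m$, by $\log(e\sqrt m)/m$ for a uniform input and by at most $N$ times this amount in general.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Channel simulation is the task of producing, at a remote \emph{decoder}, a sample $Y\sim P_{Y\mid X}(\cdot\mid X)$ when the input $X\sim P_X$ is seen only by an \emph{encoder}.
The two parties share randomness that is independent of $X$, and the cost is the expected length $\E[\ell(M)]$ of a prefix-free message $M$ passed between them.
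This cost is never below $I(X;Y)$.
The Poisson functional representation (PFR, \citealp{li2018}) achieves $I(X;Y)+\log(I(X;Y)+2)+3$ bits \citep{li2024}, but draws on an infinite sequence of shared samples.

For inputs in a finite set $[N]$, \citet{rowan2026} introduced an exact method with a finite pool, called the \emph{permuted scheme}.
It draws $m$ samples from each of the $N$ conditional distributions, or \emph{modes}, shuffles them, and selects one according to the posterior probability that it came from mode $X$.
A finite pool carries a rate penalty, because the samples that were not selected leak information about the mode of the one that was.
Their asymptotic theorem \citep[Theorem~2]{rowan2026} states that for $N=2$ the scheme nevertheless matches the PFR guarantee as $m\to\infty$.

The original proof tracks the posterior pointwise.
It writes a likelihood ratio for the rejected samples as a quotient of two Poisson binomial probabilities.
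It then shows that this quotient tends to one, almost surely and uniformly in the selected index, by combining the strong law of large numbers, the law of the iterated logarithm and a local limit theorem of \citet{mamatov1965}.
However, the message length depends on the posterior only through a conditional entropy, and we show that this entropy can be bounded without computing the posterior.
Our contributions are as follows:
\begin{enumerate}
    \item We prove the asymptotic theorem, for the same scheme and with the same constants, from the chain rule and a count of the possible labelings of the pool.
    No probabilistic limit theorem is used.
    We also include the standard coding argument, so that no result of \citet{rowan2026} is assumed.
    \item We extend the theorem to every finite $N$, as its authors anticipated, and give an explicit penalty bound at each $m$ that does not depend on the channel.
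    An example shows that the dependence on $m$ is optimal up to a logarithmic factor.
\end{enumerate}

All logarithms and information measures are in base 2.
The set $\{1,\ldots,n\}$ is denoted by $[n]$, and $x^n$ stands for $(x_1,\ldots,x_n)$.

\section{Background and Related Work}\label{sec:related_work}

\paragraph{One-Shot Channel Simulation.}
\citet{harsha2010} showed that a single channel use can be simulated at a cost of the mutual information plus a logarithmic term.
The exponential race and Zipf code used below come from \citet{li2018}.
The bound on the rank of the race's winner is a finite case of the generalized Poisson matching lemma of \citet{li2021}; see also \citet[Lemma~12]{li2024}.
We reproduce these coding steps only for completeness.
The closest work to ours is \citet{rowan2026}, to whom the scheme, its exactness and the binary-input limit are due, and we know of no other proof of that limit.
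\citet{zhao2026} study a related excess rate, which arises when a binary-input symmetric channel is decomposed into finitely many binary symmetric channels.

\paragraph{Shuffled Samples and Compound Decisions.}
Whether a shuffled sample helps to identify the source of one of its entries is a classical question in compound decision theory \citep{hannan1955,greenshtein2009}.
One approach shows that the law of the shuffled sample changes little when one of its sources is replaced \citep{hannan1972}.
Such a stability statement plays the same role as the likelihood ratio estimate of \citet{rowan2026}, so quoting it would leave the hard step in place.
\citet{han2024} and \citet{liang2025} compare shuffled and iid samples in $\chi^2$ divergence by analyzing matrix permanents, with bounds that depend on the overlap between the sources.
Our proof needs neither kind of estimate.

\paragraph{Entropy Methods.}
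The idea of dividing a small entropy deficit among many coordinates goes back at least to the conditional limit theorem of \citet{csiszar1984}, which \citet{gavalakis2022} connect to finite de Finetti theorems.
A related phenomenon in coding theory is that the other channel outputs carry vanishing information about a given symbol of a good code operated above capacity \citep{peleg2005}.
To handle nonuniform inputs we use the concavity, in the input law, of the information gap between a channel and a degraded version of it, which is familiar from wiretap channels \citep{vandijk1997}.
What we add is the observation that these tools suffice to control the permuted scheme.

\section{Channel Simulation from a Finite Pool}\label{sec:simulation}

Let $P_X$ be any distribution on $[N]$, and let $P_{Y\mid X}$ be any channel from $[N]$ to a standard Borel space.
We fix $m\geq 1$ and write $n=Nm$ for the size of the pool.

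\subsection{The Permuted Scheme}\label{sec:scheme}

We describe the scheme of \citet{rowan2026} in terms of the \emph{label} $L_k$, the mode that generated the $k$th sample.
Their random assignment $\Pi$ is given by $\Pi(x)=\{k:L_k=x\}$.
\begin{enumerate}
    \item Draw $L^n$ uniformly from the sequences in $[N]^n$ that contain each symbol exactly $m$ times.
    Given $L^n$, draw $\bar U_k\sim P_{Y\mid X}(\cdot\mid L_k)$ independently for $k\in[n]$.
    Separately, draw iid $\operatorname{Exp}(1)$ variables $S^n$.
    All of these are shared and are independent of $X$.
    \item Given $\bar U^n=u^n$, define the distributions
    \begin{equation}\label{eqn:target}
        p_k(x)=\frac1m\Pr[L_k=x\mid \bar U^n=u^n],
        \qquad
        q_k=\sum_{x=1}^{N}P_X(x)\,p_k(x)
    \end{equation}
    on $k\in[n]$.
    On input $x$, the encoder selects $K=\argmin_k S_k/p_k(x)$.
    The winner of this exponential race has distribution $p(x)$; see \eqref{eqn:race} below.
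    \item Both parties sort the indices by increasing $S_k/q_k$, with $s/0=\infty$ and ties broken by index.
    The encoder sends the position $\bar K$ of $K$ in this order.
    The decoder recovers $K$ and outputs $Y=\bar U_K$.
\end{enumerate}
The rate is governed by
\begin{equation}
    J_m=I(X;K\mid\bar U^n),
\end{equation}
and $\bar K$ is sent with a Shannon code for the Zipf distribution with exponent $1+1/(J_m+1)$.
We write $\ell_m(M)$ for the resulting message length.
For continuous outputs the samples are almost surely distinct, so $J_m$ equals $I(X;Y\mid\bar U^n)$, the quantity used by \citet{rowan2026}.

The encoder makes no use of the labels once the pool has been drawn.
For the analysis, though, we may pretend that it does.
The following statement is proved in Appendix~\ref{sec:labels_proof}.

\begin{proposition}\label{prop:labels}
Given $(X,L^n,\bar U^n)$, let $K'$ be uniform on the $m$ indices $k$ with $L_k=X$.
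Then $(X,K',\bar U^n)$ and $(X,K,\bar U^n)$ have the same distribution.
In particular, the output of the scheme follows $P_{Y\mid X}$ exactly.
\end{proposition}

The usual analysis of the race turns $J_m$ into a bound on the message length, as we verify in Appendix~\ref{sec:coding_proof}.
The case $m=1$ is Theorem~1 of \citet{rowan2026}.

\begin{proposition}\label{prop:coding}
For every $m\geq1$,
\begin{equation}
    \E[\log\bar K]\leq J_m+1
    \qquad\text{and}\qquad
    \E[\ell_m(M)]\leq J_m+\log(J_m+2)+3.
\end{equation}
\end{proposition}

\subsection{Communication Cost as the Pool Grows}\label{sec:cost}

It remains to compare $J_m$ with $I(X;Y)$.
When $X$ is uniform, Proposition~\ref{prop:labels} lets us regard $X$ as the label at a uniformly random position of the pool.
The labels fall short of the maximal entropy $n\log N$ by only $O(N\log(em))$ bits, and the samples reveal at most $nI(X;Y)$ bits about them.
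Sharing the deficit among the $n$ positions leads to the main result, whose proof is in Appendix~\ref{sec:main_proof}.

\begin{theorem}\label{thm:main}
Let $p_{\max}=\max_x P_X(x)$.
For every $N$, every channel and every $m\geq1$,
\begin{equation}\label{eqn:penalty}
    0\leq J_m-I(X;Y)\leq\varepsilon_m,
    \qquad\text{where}\quad
    \varepsilon_m=Np_{\max}\,\frac{\log(e\sqrt m)}{m}.
\end{equation}
Consequently,
\begin{equation}\label{eqn:finite_length}
    \E[\ell_m(M)]\leq I(X;Y)+\varepsilon_m+\log(I(X;Y)+\varepsilon_m+2)+3,
\end{equation}
and in particular
\begin{equation}\label{eqn:limit}
    \limsup_{m\to\infty}\E[\ell_m(M)]\leq I(X;Y)+\log(I(X;Y)+2)+3.
\end{equation}
\end{theorem}

Setting $N=2$ in \eqref{eqn:limit} gives Theorem~2 of \citet{rowan2026}.
The finite bound is informative even with one sample per mode: for a uniform input, the penalty $J_1-I(X;Y)$ is at most $\log e\approx1.44$ bits, however large the alphabet.
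In Appendix~\ref{sec:lower_bound} we show that no bound valid for all channels can decay faster than $1/m$.

\section{Conclusion}

We have shown that the rate penalty of the permuted scheme is controlled by the entropy deficit of its labels.
This gives a short proof of the asymptotic theorem of \citet{rowan2026} and removes its restriction to binary inputs.
Our analysis concerns the rate only, and does not reduce the cost of evaluating the posterior in \eqref{eqn:target}.
We leave open whether the logarithm in \eqref{eqn:penalty} can be removed.

\appendix

\section{Proofs of the Stated Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:labels}}\label{sec:labels_proof}

Since $X$ is independent of $(L^n,\bar U^n)$,
\begin{equation}
    \Pr[K'=k\mid X=x,\bar U^n=u^n]=\frac1m\Pr[L_k=x\mid\bar U^n=u^n]=p_k(x),
\end{equation}
which is also the conditional law of $K$.
Given $(X,L^n,K')$, the sample $\bar U_{K'}$ has law $P_{Y\mid X}(\cdot\mid L_{K'})$, and $L_{K'}=X$.
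This proves exactness. \qed

\subsection{Proof of Proposition~\ref{prop:coding}}\label{sec:coding_proof}

Condition on $\bar U^n$ and on $X=x$, where $P_X(x)>0$, and write $p_k=p_k(x)$.
Note that $q_k>0$ whenever $p_k>0$.
Let $T=S_K/p_K$ be the winning time.
Index $k$ wins at time $t$ when $S_k=tp_k$ and $S_i>tp_i$ for all $i\neq k$, so $(K,T)$ has density
\begin{equation}\label{eqn:race}
    p_ke^{-tp_k}\prod_{i\neq k}e^{-tp_i}=p_ke^{-t}.
\end{equation}
Thus $K\sim p$, and $T\sim\operatorname{Exp}(1)$ is independent of $K$.

Given $(K,T)=(k,t)$, each $S_i-tp_i$ with $i\neq k$ is $\operatorname{Exp}(1)$ by memorylessness.
Index $i$ precedes $k$ in the sorted order only if $S_i\leq tp_kq_i/q_k$, and this event therefore has conditional probability at most $tp_kq_i/q_k$.
Summing over $i$ and averaging over $T$ gives $\E[\bar K\mid K=k]\leq1+p_k/q_k$.
Two applications of Jensen's inequality, with sums over $p_k>0$, now yield
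\begin{equation}
    \E[\log\bar K]
    \leq\sum_kp_k\log\Bigl(1+\frac{p_k}{q_k}\Bigr)
    =D_{\mathrm{KL}}(p\Vert q)+\sum_kp_k\log\Bigl(1+\frac{q_k}{p_k}\Bigr)
    \leq D_{\mathrm{KL}}(p\Vert q)+1.
\end{equation}
As $q$ is the law of $K$ given $\bar U^n$, the divergence averages to $J_m$ over $(X,\bar U^n)$.
This is the first claim.

For the second, put $a=J_m+1$ and $s=1+1/a$.
The Zipf normalizer satisfies $Z=\sum_{j\geq1}j^{-s}\leq1+\int_1^\infty t^{-s}\,dt=1+a$, and the Shannon codeword for $j$ has length $\lceil s\log j+\log Z\rceil$.
Hence
\begin{equation}
    \E[\ell_m(M)]\leq sa+\log(1+a)+1=J_m+\log(J_m+2)+3,
\end{equation}
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main_proof}

The penalty depends only on the law of $(X,K,\bar U^n)$, so by Proposition~\ref{prop:labels} we may take $K$ to be uniform on $\{k:L_k=X\}$.
Let $V=(K,\bar U^n)$.
Because $X$ is independent of $\bar U^n$ and $Y$ is a function of $V$, the penalty is
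\begin{equation}\label{eqn:delta}
    \Delta(P_X):=J_m-I(X;Y)=I(X;V)-I(X;Y)=I(X;V\mid Y)\geq0.
\end{equation}

\paragraph{Uniform Input.}
Here $\Pr[K=k\mid L^n,\bar U^n]=1/(Nm)$ for every $k$.
Thus $K$ is uniform and independent of $(L^n,\bar U^n)$, while $X=L_K$.
By subadditivity of entropy,
\begin{equation}\label{eqn:key}
    nH(X\mid V)=\sum_{k=1}^{n}H(L_k\mid\bar U^n)\geq H(L^n\mid\bar U^n)=H(L^n)-I(L^n;\bar U^n).
\end{equation}
Each $\bar U_k$ depends on $(L^n,\bar U^{k-1})$ only through $L_k$, and $(L_k,\bar U_k)$ has the law of $(X,Y)$.
The chain rule therefore gives the usual bound for a memoryless channel,
\begin{equation}\label{eqn:memoryless}
    I(L^n;\bar U^n)\leq\sum_{k=1}^{n}I(L^n,\bar U^{k-1};\bar U_k)=\sum_{k=1}^{n}I(L_k;\bar U_k)=nI(X;Y).
\end{equation}
Substitute \eqref{eqn:key} and \eqref{eqn:memoryless} into $I(X;V)=\log N-H(X\mid V)$.
As $L^n$ is uniform on $n!/(m!)^N$ sequences, we obtain
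\begin{equation}\label{eqn:uniform}
    \Delta(\mathrm{Unif})\leq\log N-\frac1n\log\frac{n!}{(m!)^N}\leq\frac{\log(e\sqrt m)}{m},
\end{equation}
where the last step uses the elementary bounds $n!\geq(n/e)^n$ and $m!\leq e\sqrt m\,(m/e)^m$.

\paragraph{General Input.}
The conditional law of $V$ given $X$ does not involve $P_X$, so we can obtain the general case from the uniform one by conditioning.
Keep $X$ uniform, and let $B$ be a bit with $\Pr[B=1\mid X=x,V]=P_X(x)/p_{\max}$.
Then $\Pr[B=1]=1/(Np_{\max})$.
Given $B=1$, the input has law $P_X$ and the channel from $X$ to $V$ is unchanged.
Since $B$ is independent of $(V,Y)$ given $X$,
\begin{equation}\label{eqn:general}
    \Delta(\mathrm{Unif})=I(X,B;V\mid Y)\geq I(X;V\mid Y,B)\geq\frac{\Delta(P_X)}{Np_{\max}}.
\end{equation}
Together, \eqref{eqn:delta}, \eqref{eqn:uniform} and \eqref{eqn:general} prove \eqref{eqn:penalty}.
Proposition~\ref{prop:coding} then gives \eqref{eqn:finite_length}, and \eqref{eqn:limit} follows because $\varepsilon_m\to0$. \qed

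\section{Lower Bound on the Worst-Case Penalty}\label{sec:lower_bound}

The bound \eqref{eqn:penalty} holds for all channels at once.
The following example, which is not needed for Theorem~\ref{thm:main}, shows that its dependence on $m$ can be improved by at most a logarithmic factor.

\begin{proposition}
Let $N=2$ and let $X$ be uniform.
For every $m\geq1$ there is a continuous-output channel for which $J_m-I(X;Y)\geq1/(2em)$.
\end{proposition}

\begin{proof}
Put $\alpha=1/n$, where $n=2m$.
Given $X=x$, let $Y$ be uniform on $[x,x+1)$ with probability $1-\alpha$, and uniform on $[0,1)$ otherwise.
Call a sample in $[0,1)$ \emph{erased}.
Then $H(X\mid Y)=\alpha$.

Take $K$ and $V$ as in Appendix~\ref{sec:main_proof}.
The samples are erased independently of one another and of $(X,L^n,K)$.
A sample that is not erased reveals its own label.
If $\bar U_K$ is the only erased sample, its label is the symbol that occurs just $m-1$ times among the others.
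So $V$ determines $X$ unless $\bar U_K$ and at least one other sample are erased, which gives $H(X\mid V)\leq\alpha\bigl(1-(1-\alpha)^{n-1}\bigr)$.
Therefore
\[
    J_m-I(X;Y)=H(X\mid Y)-H(X\mid V)\geq\frac1n\Bigl(1-\frac1n\Bigr)^{n-1}\geq\frac{1}{en}. \qedhere
\]
\end{proof}

\end{document}
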